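\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\T}{\top}
\newcommand{\I}{\mathbf{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{\bf\Large Sharp Size Limits for Recovery Funnels Certified by an $L_2$ Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how small an invariant funnel can be guaranteed from a disturbance-to-state $L_2$ gain $\gamma$. Song, Welikala, Antsaklis and Lin certify such a gain for discrete-time Lur'e systems by a difference matrix inequality, and derive funnels of worst-case radius $\gamma^2$ per unit of disturbance. We find the exact worst-case funnel level and radius implied by their inequality, in terms of its gain, its decay factor and the size $\kappa$ of the disturbance feedthrough into the nonlinearity. With decay factor one, fixed $\kappa$ and $\gamma\to\infty$, the radius is asymptotic to $\frac{3^{3/4}}{2}(1-\kappa)^{-1/2}\gamma^{3/2}$ if $\kappa<1$, and to $\gamma^2/2$ if $\kappa\ge1$. For linear $T$-periodic systems of order $n$, we show that the worst-case radius is $\gamma\min\{n^2T,\,nT\log(2+\frac{\gamma}{nT}),\,\gamma\}^{1/2}$ up to absolute constants. Finally, for linear time-invariant systems of fixed order $n\ge3$, the best funnels described by homogeneous polynomials of degree $2d$ have worst-case radius of order $\gamma^{1+1/(2d)}$, although the reachable sets have radius $O(\gamma)$.
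\end{abstract}

%-------------------------------------------------------------
\section{Introduction}

\subsection{Background and motivations}

A system that is recovering from a fault has to stay near a nominal trajectory while unknown dynamics act on it. A funnel is a sequence of sets that the tracking error cannot leave. Its size decides how much clearance the trajectory needs from the state and input constraints.

Song, Welikala, Antsaklis and Lin \cite{song} obtain funnels in two steps. They first solve a difference matrix inequality (DMI) that certifies an $L_2$ gain $\gamma$ from the learned unknown dynamics to the tracking error. They then choose an invariant sublevel set of the storage function. In terms of $\gamma$ alone, this guarantees level $\gamma^3$ and radius $\gamma^2$ for disturbances of unit magnitude. Their level also depends on the unknown Lyapunov matrices, which leads them to relax the synthesis problem.

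The second step turns an energy bound into a peak bound. We ask how much this conversion must lose. The loss could come from the analysis, from the plant, or from the ellipsoidal shape of the funnel, and we quantify each of the three.

\subsection{Related work}

Funnels are usually computed with quadratic \cite{reynolds,kim} or polynomial \cite{majumdar} Lyapunov functions. For linear time-invariant (LTI) systems, the best invariant ellipsoid gives the star norm \cite{abedor}, which can greatly exceed the peak gain \cite{venkatesh}. Abdelraouf, Immanuel and Feron \cite{abdelraouf} show numerically that quartic homogeneous Lyapunov functions reduce this gap on a stiff system. They do not give a rate in the degree. Our example in Section~\ref{sec:degree} uses the same mechanism of one fast and one slow mode.

The classical comparison of peak and energy gains is due to Boyd and Doyle \cite{boyd}. For a single-input single-output LTI system of order $n$, the ratio is at most $2n+1$. Their bound does not use the fact that the disturbance enters every state and that every state is penalized. That structure forces exponential decay, as in results on inverses of band matrices \cite{demko} and quantitative Gearhart--Pr\"uss theorems \cite{helffer}. For linear systems, standard arguments of this kind give an $O(\gamma^{3/2})$ peak bound, and we do not claim that order estimate as new. To our knowledge, the exact value, the threshold for Lur'e systems, and the joint dependence on order and period have not been determined before.

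One of our lower bounds concerns Taylor coefficients of Blaschke products. Lacunary zeros were studied by Newman and Shapiro \cite{newman}. For the $m$th power of one factor, the absolute sum of the coefficients has order $\sqrt m$. This goes back to Kahane's use of van der Corput's lemma \cite{kahane}; see \cite{szehr}. We need an estimate that is uniform in both the multiplicity and the number of scales. Related sharp inequalities for $L^p$ norms of rational functions appear in \cite{baranov}.

\subsection{Our approach and contributions}

The analysis in \cite{song} bounds the energy supplied by the disturbance and the energy dissipated by the state separately. Without feedthrough, these two worst cases cannot occur together, because a direction that dissipates slowly is also one in which the disturbance is felt strongly. We follow this trade-off along one supporting vector at each step, which reduces the problem to two scalar parameters. The contributions are the following.
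\begin{enumerate}
\item We find the exact worst-case level and radius implied by the DMI of \cite{song} (Thms.~\ref{th:upper} and~\ref{th:lower}). The level does not depend on the Lyapunov matrices. With decay factor one, the exponent of the radius drops from $2$ to $3/2$ exactly when the feedthrough bound is below one (Cor.~\ref{cor:asym}).
\item For linear periodic systems, we find the worst-case radius up to absolute constants, simultaneously in the gain, the order and the period (Thm.~\ref{th:periodic}). In the full-state LTI setting, this improves the order $n\gamma$ of the Boyd--Doyle bound once $n\gg\log\gamma$.
\item For LTI systems of fixed order $n\ge3$, we find the optimal exponent $1+\frac1{2d}$ for homogeneous polynomial funnels of degree $2d$ (Thm.~\ref{th:degree}). The lower bound allows time-varying funnels.
\end{enumerate}

Section~\ref{sec:background} sets up the problem. Sections~\ref{sec:lure}--\ref{sec:degree} prove the three results in turn. Section~\ref{sec:example} compares the bounds on an example, and Section~\ref{sec:conclusion} concludes.

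%-------------------------------------------------------------
\section{Background}\label{sec:background}

\subsection{Notations}

The Euclidean norm is $|\cdot|$, and $e_1,e_2,\dots$ are the standard unit vectors. We write $\|\cdot\|$ for the operator norm of a matrix and for the $L_2$ norm of a sequence, and $x_+:=\max\{x,0\}$. The relation $X\lesssim Y$ means $X\le CY$ with an absolute constant $C$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. The symbol $C_n$ denotes constants that depend only on $n$ and may change from line to line.

\subsection{Problem Formulation}

We study the closed-loop tracking error dynamics of \cite{song},
\begin{equation}\label{eq:loop}
\eta_{t+1}=A_t\eta_t+Ep_t+\Delta_t,\qquad q_t=C_t\eta_t+G\Delta_t,\qquad |p_t|\le\gamma_{1t}|q_t|,\qquad t\ge0.
\end{equation}
Here $\eta_t\in\R^n$, the real matrices $A_t$ and $C_t$ include the feedback gain, and $\gamma_{1t}>0$ bounds the nonlinearity. As in \cite[Thm.~3]{song}, the term $\Delta_t$ is treated as an arbitrary bounded signal. We normalize $|\Delta_t|\le1$. For another bound, radii scale linearly and levels quadratically. The loop has \emph{feedthrough at most $\kappa$} if $\gamma_{1t}\|E\|\|G\|\le\kappa$ for all $t$. A purely additive disturbance has $\kappa=0$.

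\begin{definition}
Let $\alpha\in(0,1]$ and $\gamma>0$. The loop \eqref{eq:loop} is \emph{$(\alpha,\gamma)$-certified} if there are $P_t>0$ and $\lambda_t>0$ such that $V_t(\eta):=\eta^\T P_t^{-1}\eta$ satisfies
\begin{equation}\label{eq:dmi}
V_{t+1}(A_t\eta+Ep+\Delta)+\lambda_t\big(\gamma_{1t}^2|C_t\eta+G\Delta|^2-|p|^2\big)\le\alpha V_t(\eta)-\gamma^{-1}|\eta|^2+\gamma|\Delta|^2
\end{equation}
for all $t\ge0$ and all $\eta,p,\Delta$.
\end{definition}

By Schur complements, \eqref{eq:dmi} is equivalent to the DMI of \cite[Thm.~2]{song}, where $\gamma$ is called $\gamma_2$. We call $\alpha$ the decay factor.

\begin{definition}
A \emph{funnel} is a sequence of sets $\mathcal F_t\subseteq\R^n$ with $0\in\mathcal F_0$ such that every transition of \eqref{eq:loop} with $\eta_t\in\mathcal F_t$ and $|\Delta_t|\le1$ has $\eta_{t+1}\in\mathcal F_{t+1}$. Its \emph{radius} is $\sup_t\sup_{\eta\in\mathcal F_t}|\eta|$.
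\end{definition}

The sets reachable from $\eta_0=0$ form the smallest funnel. Its radius is the \emph{peak gain} of the loop. Apart from the degenerate case $P_t=\gamma\I$, the smallest funnel given by \cite[Thm.~3]{song} is
\begin{equation}\label{eq:song}
\{\eta:\ V_t(\eta)\le\gamma^2\Lambda\},\qquad \Lambda:=\sup_t\lambda_{\max}(P_t^{-1}).
\end{equation}
Inequality \eqref{eq:dmi} forces $\gamma^{-1}\I\le P_t^{-1}\le\gamma\I$ for $t\ge1$. This gives the level $\gamma^3$ and the radius $\gamma^2$ mentioned above.

A \emph{linear loop} is $\eta_{t+1}=A_t\eta_t+\Delta_t$, that is, \eqref{eq:loop} with $E$, $G$ and $C_t$ equal to zero. It has \emph{$L_2$ gain at most $\gamma$} if $\|\eta\|\le\gamma\|\Delta\|$ whenever $\eta_0=0$. For periodic linear loops, this is equivalent to being $(1,\gamma)$-certified, by the bounded real lemma. One direction follows by summing \eqref{eq:dmi}. For the other, take the available storage $V_t(\eta_t)=\sup_\Delta\sum_{k\ge t}(\gamma^{-1}|\eta_k|^2-\gamma|\Delta_k|^2)$, which is a quadratic form between $\gamma^{-1}|\eta_t|^2$ and $\gamma|\eta_t|^2$.

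We will use three classical facts.
\begin{itemize}
\item \emph{S-lemma} \cite{polik}. Let $f_0,f_1$ be real quadratic forms with $f_1>0$ somewhere. If $f_1\ge0$ implies $f_0\ge0$, then $f_0\ge\lambda f_1$ for some $\lambda\ge0$.
\item \emph{Van der Corput's lemma} \cite[Ch.~VIII]{stein}. Let $\psi$ be real and smooth on an interval. If $\psi'$ is monotone and $|\psi'|\ge\lambda$, then $|\int e^{\ii\psi}|\lesssim\lambda^{-1}$. If $|\psi''|\ge\lambda$, then $|\int e^{\ii\psi}|\lesssim\lambda^{-1/2}$.
\item \emph{Chebyshev's growth bound} \cite{rivlin}. If a real polynomial $f$ of degree at most $k$ has $|f|\le\varepsilon$ on $[-\tau,\tau]$, then $|f(u)|\le\varepsilon(2u/\tau)^k$ for $u\ge\tau$.
\end{itemize}

%-------------------------------------------------------------
\section{Optimal Funnels for Certified Lur'e Systems}\label{sec:lure}

In this section, we construct a funnel from any solution of the DMI and show that its level and radius cannot be lowered.

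\subsection{Invariant Funnel Synthesis}

Fix $\kappa\ge0$ and assume $\bar\gamma:=\sqrt\alpha\,\gamma>1$. Define the compact convex set
\[
\mathcal D:=\Big\{(\sigma,\ell):\ 0\le\sigma\le1,\ \ \frac1{\bar\gamma}\le\ell\le\frac{1+\sigma}2,\ \ |\sigma-\ell|\le\kappa\ell\Big\},
\]
which contains $(1,1)$. With $\mu(\ell):=\sqrt{\alpha-(\gamma\ell)^{-2}}$, let
\begin{equation}\label{eq:s}
s:=\max_{(\sigma,\ell)\in\mathcal D}\frac{\sigma\mu(\ell)}{1-\mu(\ell)\sqrt{1-\sigma^2}},\qquad
\rho:=\max_{(\sigma,\ell)\in\mathcal D}\mu(\ell)\sqrt{1-\sigma^2}.
\end{equation}
On $\mathcal D$ we have $\ell\le1$, so $\mu^2\le1-\bar\gamma^{-2}$ and $\rho<1$. At a maximizer for $s$, we have $s=\mu(\sqrt{1-\sigma^2}\,s+\sigma)\le\mu\sqrt{1+s^2}$. Hence
\begin{equation}\label{eq:sbound}
1+s^2\le(1-\mu^2)^{-1}\le\bar\gamma^2.
\end{equation}
Finally, define
\begin{equation}\label{eq:R}
b:=\min\Big\{1+\kappa,\ \frac{\bar\gamma}{\sqrt{1+s^2}}\Big\}\ge1,\qquad R:=b+s\sqrt{\bar\gamma^2-b^2}.
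\end{equation}

\begin{theorem}\label{th:upper}
Let \eqref{eq:loop} be $(\alpha,\gamma)$-certified with $\alpha\gamma^2>1$ and feedthrough at most $\kappa$. Then $S_t(\eta):=\alpha\gamma^{-1}V_t(\eta)-\gamma^{-2}|\eta|^2$ is nonnegative, and
\begin{equation}\label{eq:funnel}
\mathcal F_t:=\big\{\eta:\ S_t(\eta)\le s^2,\ \ V_t(\eta)\le\gamma(1+s^2),\ \ |\eta|\le R\big\}
\end{equation}
is a funnel. Moreover, every transition with $|\Delta_t|\le1$ satisfies the recovery estimate
\begin{equation}\label{eq:recover}
\big(\sqrt{S_{t+1}(\eta_{t+1})}-s\big)_+\le\rho\,\big(\sqrt{S_t(\eta_t)}-s\big)_+ .
\end{equation}
\end{theorem}

\begin{proof}
Put $U_t:=V_t/\gamma$. By \eqref{eq:dmi},
\begin{equation}\label{eq:diss}
U_{t+1}(A_t\eta+Ep+\Delta)\le S_t(\eta)+|\Delta|^2\quad\text{whenever }|p|\le\gamma_{1t}|C_t\eta+G\Delta|.
\end{equation}
Taking $p=0$ and $\Delta=0$ gives $S_t\ge0$, that is,
\begin{equation}\label{eq:coercive}
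|\eta|^2\le\bar\gamma^2U_t(\eta)\quad\text{for all $t$ and $\eta$}.
\end{equation}

Fix a transition with $|\Delta_t|\le1$. We may assume $\eta_{t+1}\ne0$. Choose a matrix $\Theta$ with $\|\Theta\|\le\gamma_{1t}$ and $p_t=\Theta q_t$. With $F:=A_t+E\Theta C_t$ and $M:=E\Theta G$, we have $\|M\|\le\kappa$ and $\eta_{t+1}=F\eta_t+(\I+M)\Delta_t$.

\emph{1) A scalar inequality.} Call $v\in\R^n$ admissible if $(v^\T\zeta)^2\le U_{t+1}(\zeta)$ for all $\zeta$. For such a vector, put $\ell:=|v|$ and $\sigma:=|(\I+M)^\T v|$. Using \eqref{eq:diss} with $p=\Theta(C_t\eta+G\Delta)$ gives
\begin{equation}\label{eq:dual}
\big(v^\T F\eta+v^\T(\I+M)\Delta\big)^2\le S_t(\eta)+|\Delta|^2\quad\text{for all }\eta,\Delta.
\end{equation}
Setting $\eta=0$ shows that $\sigma\le1$. The same argument with $-\Theta$ shows that $|(\I-M)^\T v|\le1$. The triangle inequality then yields
\begin{equation}\label{eq:pair}
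2\ell\le1+\sigma,\qquad|\sigma-\ell|\le\kappa\ell.
\end{equation}

Let $a:=|v^\T F\eta_t|$. Optimizing the direction of $\Delta$ in \eqref{eq:dual} gives $(a+\sigma y)^2\le S_t(\eta_t)+y^2$ for all $y\ge0$. Take $y=a\sigma/(1-\sigma^2)$ if $\sigma<1$, and let $y\to\infty$ if $\sigma=1$. In both cases $a^2\le(1-\sigma^2)S_t(\eta_t)$. Therefore
\begin{equation}\label{eq:key}
|v^\T\eta_{t+1}|\le\sqrt{1-\sigma^2}\sqrt{S_t(\eta_t)}+\sigma .
\end{equation}

\emph{2) The recovery estimate.} Let $u:=\sqrt{U_{t+1}(\eta_{t+1})}$ and $v:=(\gamma u)^{-1}P_{t+1}^{-1}\eta_{t+1}$. This vector is admissible by the Cauchy--Schwarz inequality, and $v^\T\eta_{t+1}=u$. By \eqref{eq:coercive}, $u\le\ell|\eta_{t+1}|\le\ell\bar\gamma u$. Together with \eqref{eq:pair}, this shows that $(\sigma,\ell)\in\mathcal D$. It also gives
\[
S_{t+1}(\eta_{t+1})=\alpha u^2-\gamma^{-2}|\eta_{t+1}|^2\le\mu(\ell)^2u^2 .
\]
Put $r:=\mu(\ell)\sqrt{1-\sigma^2}\le\rho$. By \eqref{eq:key} and \eqref{eq:s},
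\[
\sqrt{S_{t+1}(\eta_{t+1})}\le r\sqrt{S_t(\eta_t)}+\sigma\mu(\ell)\le r\sqrt{S_t(\eta_t)}+(1-r)s,
\]
which proves \eqref{eq:recover}.

\emph{3) Invariance.} Suppose $S_t(\eta_t)\le s^2$. Then $S_{t+1}(\eta_{t+1})\le s^2$ by \eqref{eq:recover}, and $V_{t+1}(\eta_{t+1})\le\gamma(1+s^2)$ by \eqref{eq:diss}. For the radius, take $v:=\eta_{t+1}/(\bar\gamma|\eta_{t+1}|)$. It is admissible by \eqref{eq:coercive}, and $\sigma\le(1+\kappa)/\bar\gamma$ by \eqref{eq:pair}. Inequality \eqref{eq:key} gives
\[
|\eta_{t+1}|\le\bar\gamma\big(\sqrt{1-\sigma^2}\,s+\sigma\big).
\]
The right side increases in $\sigma$ up to its maximum at $(1+s^2)^{-1/2}$. It is therefore at most its value at $\sigma=b/\bar\gamma$, which is $R$.
\end{proof}

\begin{remark}
The funnel \eqref{eq:funnel} lies in an ellipsoid of the form used in \cite{song}, with the constant level $r_t^{-1}=\gamma(1+s^2)$. That ellipsoid need not itself be invariant, but trajectories with $V_0(\eta_0)\le\gamma s^2$ never leave it. Since $r_t$ is now a known number, the state and input conditions of \cite[Lem.~1, Cor.~1]{song} are linear matrix inequalities. No relaxation of the level is needed.
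\end{remark}

\begin{remark}
If $\Lambda$ in \eqref{eq:song} is known, admissible vectors also satisfy $\ell^2\le\Lambda/\gamma$, and this constraint can be added to $\mathcal D$. The first inequality in \eqref{eq:sbound} then gives $\gamma(1+s^2)\le\gamma^2\Lambda$. So the refined level never exceeds that of \eqref{eq:song}.
\end{remark}

\subsection{Optimality of the Level and the Radius}

Scalar loops already realize the trade-off described by $\mathcal D$.

\begin{theorem}\label{th:lower}
Let $\alpha\gamma^2>1$ and $\kappa\ge0$. Over all $(\alpha,\gamma)$-certified loops with feedthrough at most $\kappa$, their certificates, and their trajectories with $\eta_0=0$ and $|\Delta_t|\le1$,
\[
\sup V_t(\eta_t)=\gamma(1+s^2),\qquad\sup|\eta_t|=R.
\]
Both suprema are approached with $n=1$ and $\Delta_t\equiv1$.
\end{theorem}

\begin{proof}
The upper bounds follow from Thm.~\ref{th:upper}. For the lower bounds, take any sequence $(\sigma_t,\ell_t)\in\mathcal D$, with $\sigma_t\ne\ell_t$ if $\kappa>0$. Set $V_t(\eta):=\gamma\ell_t^2\eta^2$, so that $S_t(\eta)=\mu(\ell_t)^2\ell_t^2\eta^2$. For the step from $t$ to $t+1$, write $(\sigma,\ell):=(\sigma_{t+1},\ell_{t+1})$ and $g:=\sqrt{1-\sigma^2}\,\mu(\ell_t)\ell_t$. By the Cauchy--Schwarz inequality,
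\begin{equation}\label{eq:cs}
(g\eta+\sigma\Delta)^2\le S_t(\eta)+\Delta^2 .
\end{equation}

If $\kappa=0$, then $\sigma=\ell$, and we take the linear loop with $A_t=g/\ell$. It satisfies $\ell\eta_{t+1}=g\eta_t+\sigma\Delta_t$ and is certified by \eqref{eq:cs}.

If $\kappa>0$, take
\[
E=G=1,\qquad A_t=\frac g{2\ell},\qquad C_t=\frac g{2(\sigma-\ell)},\qquad\gamma_{1t}=\frac{|\sigma-\ell|}\ell\le\kappa .
\]
The allowed values of $p_t$ are $\theta(\sigma-\ell)q_t/\ell$ with $|\theta|\le1$, and they give
\[
\ell\eta_{t+1}=\frac{1+\theta}2\,(g\eta_t+\sigma\Delta_t)+\frac{1-\theta}2\,(2\ell-\sigma)\Delta_t .
\]
Since $|2\ell-\sigma|\le1$, convexity and \eqref{eq:cs} give \eqref{eq:diss}. The form $\gamma_{1t}^2(C_t\eta+\Delta)^2-p^2$ is positive at $(\eta,p,\Delta)=(0,0,1)$. The S-lemma therefore gives \eqref{eq:dmi} with some $\lambda_t\ge0$. Evaluating at $(0,1,0)$ shows that $\lambda_t>0$, so the loop is certified. We follow its trajectory with $\theta=1$.

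In both cases, with $\Delta_t\equiv1$, the variable $u_t:=\ell_t\eta_t$ obeys
\[
u_{t+1}=\sqrt{1-\sigma_{t+1}^2}\;\mu(\ell_t)u_t+\sigma_{t+1}.
\]
Hold the pair constant for $t<N$. As $N\to\infty$, the value $\mu(\ell_{N-1})u_{N-1}$ tends to the ratio in \eqref{eq:s}, which equals $s$ at a maximizer. Then $u_N\to\sqrt{1-\sigma_N^2}\,s+\sigma_N$. We use two choices of the pair for $t\ge N$, both in $\mathcal D$ by \eqref{eq:sbound} and \eqref{eq:R}:
\begin{itemize}
\item $\sigma_N=\ell_N=(1+s^2)^{-1/2}$ gives $V_N(\eta_N)\to\gamma(1+s^2)$;
\item $(\sigma_N,\ell_N)=(b/\bar\gamma,1/\bar\gamma)$ gives $\eta_N\to R$.
\end{itemize}
For $\kappa>0$, the convex set $\mathcal D$ contains points with $\sigma\ne\ell$, so such points are dense in it. By continuity, the restriction $\sigma_t\ne\ell_t$ does not change the suprema.
\end{proof}

The formula \eqref{eq:s} has a threshold at $\kappa=1$.

\begin{corollary}\label{cor:asym}
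Let $c_*:=3^{3/4}/2<1.14$. Then $s\le\gamma/2+2$, and $s\le c_*\sqrt{\gamma/(1-\kappa)}$ if $\kappa<1$. For $\alpha=1$, fixed $\kappa$ and $\gamma\to\infty$,
\[
\gamma(1+s^2)\sim\begin{cases}\dfrac{3\sqrt3}{4(1-\kappa)}\,\gamma^2,&\kappa<1,\\[2mm]\gamma^3/4,&\kappa\ge1,\end{cases}
\qquad\qquad
R\sim\begin{cases}\dfrac{c_*}{\sqrt{1-\kappa}}\,\gamma^{3/2},&\kappa<1,\\[2mm]\gamma^2/2,&\kappa\ge1.\end{cases}
\]
\end{corollary}

\begin{proof}
Put $y:=(\gamma\ell)^{-1}$. Since $\mu\sqrt{1-\sigma^2}\le1-(\sigma^2+y^2)/2$, the ratio in \eqref{eq:s} is at most $H:=2\sigma/(\sigma^2+y^2)$. For $\alpha=1$, the ratio is asymptotic to $H$ as $\sigma,y\to0$.

Let $\kappa<1$ and $\epsilon:=(1-\kappa)/\gamma$. Then $\sigma y\ge\epsilon$, so $H\le2\sigma^3/(\sigma^4+\epsilon^2)\le c_*\epsilon^{-1/2}$. Equality holds at $\sigma=3^{1/4}\epsilon^{1/2}$ and $\ell=\sigma/(1-\kappa)$. This pair is in $\mathcal D$ for large $\gamma$, and it has $\sigma,y\to0$.

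For any $\kappa$, we have $H\le\min\{2/\sigma,1/y\}\le\min\{2/\sigma,\gamma(1+\sigma)/2\}$. Splitting at $\sigma=4/\gamma$ gives $H\le\gamma/2+2$. If $\kappa\ge1$ and $\alpha=1$, the pair $(2/\gamma,1/2)$ is in $\mathcal D$ for large $\gamma$. It has $\sigma=y\to0$ and $H=\gamma/2$.

In both cases $s\to\infty$ and $b\le1+\kappa$, so $R\sim\gamma s$.
\end{proof}

\begin{remark}
Thm.~\ref{th:lower} exhibits trajectories, so it applies to funnels of every shape. Its loops can be read as plants with zero input matrices, in which case no other controller helps. They can also be written with the $0/1$ selector matrices of \cite{song}, using $B=C=0$, $D=1$ and $K_t=C_t$. The constant disturbance is the output of a recurrent equilibrium network with only a bias term. An incremental gain bound on the learned model therefore does not lower these limits.
\end{remark}

%-------------------------------------------------------------
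\section{Funnel Size for Periodic and Time-Invariant Systems}\label{sec:periodic}

The extremal loops above are scalar but time-varying. Linearization about an equilibrium or a periodic orbit gives more structure. We now determine how much it helps.

\subsection{All-Pass Filters With Many Time Scales}

The lower bound will use the following filter.

\begin{lemma}\label{lem:allpass}
For integers $m,J\ge1$, let $a_j:=(2^j-1)/(2^j+1)$ and
\[
\mathcal B(z):=\prod_{j=1}^J\Big(\frac{z-a_j}{1-a_jz}\Big)^m=\sum_{k\ge0}\beta_kz^k .
\]
Then $\sum_k|\beta_k|\gtrsim J\sqrt m$.
\end{lemma}

\begin{proof}
For $0<\theta<\pi$, put $x:=\tan(\theta/2)$. Then $\mathcal B(e^{\ii\theta})=e^{\ii m\varphi(\theta)}$, where $\varphi(\theta)=2\sum_j\arctan(2^jx)$. Differentiating in $\theta$ gives
\[
\varphi'=\sum_{j=1}^J\frac{2^j(1+x^2)}{1+4^jx^2},\qquad
-\varphi''=\sum_{j=1}^J\frac{2^j(4^j-1)\,x\,(1+x^2)}{(1+4^jx^2)^2}.
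\]
Let $\Omega$ be the interval of $\theta$ on which $2^{-J}\le x\le1$. There,
\[
\varphi'\le\frac2x\sum_j\min\{2^jx,(2^jx)^{-1}\}\le\frac8x .
\]
Also, some $j\in\{1,\dots,J\}$ has $y:=2^jx\in[1,2]$. Its term alone gives
\[
-\varphi''\ge\frac3{4x^2}\,\frac{y^3}{(1+y^2)^2}\ge\frac3{16x^2}.
\]
Hence $-\varphi''\gtrsim(\varphi')^2$ on $\Omega$.

For $k\ge1$, let $\psi_k:=k\theta-m\varphi$. Since $\varphi'$ is monotone, $\Omega$ splits into at most three intervals, on which $m\varphi'\ge2k$, $k/2\le m\varphi'\le2k$, and $m\varphi'\le k/2$, respectively. On the first and third, $|\psi_k'|\ge k/2$. On the second, $|\psi_k''|\gtrsim m(\varphi')^2\gtrsim k^2/m$. By van der Corput's lemma, $|\int_\Omega e^{\ii\psi_k}d\theta|\lesssim\sqrt m/k$.

Differentiating $e^{\ii m\varphi}=\sum_k\beta_ke^{\ii k\theta}$ gives $m\varphi'=\sum_{k\ge1}k\beta_ke^{\ii\psi_k}$, with uniform convergence. Across $\Omega$, the phase $\varphi$ increases by at least $2J(\arctan2-\arctan1)\ge J/2$. Thus
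\[
\frac{mJ}2\le\int_\Omega m\varphi'\,d\theta\le\sum_{k\ge1}k|\beta_k|\,\Big|\int_\Omega e^{\ii\psi_k}d\theta\Big|\lesssim\sqrt m\sum_k|\beta_k|.\qedhere
\]
\end{proof}

\subsection{Dependence on the Order and the Period}

\begin{theorem}\label{th:periodic}
For integers $n,T\ge1$ and $\gamma\ge1$, let $\mathcal R(n,T,\gamma)$ be the supremum of the peak gain over real $T$-periodic linear loops of order $n$ with $L_2$ gain at most $\gamma$. Then
\[
\mathcal R(n,T,\gamma)\asymp\gamma\sqrt\Psi,\qquad
\Psi:=\min\Big\{n^2T,\ \ nT\log\Big(2+\frac\gamma{nT}\Big),\ \ \gamma\Big\}.
\]
\end{theorem}

\begin{proof}
\emph{1) Upper bound.} Extend $A_t$ periodically to $t\in\mathbb Z$, and let $\Phi(t,r):=A_{t-1}\cdots A_r$, with $\Phi(t,t)=\I$. Let $\mathcal G$ be the block lower triangular operator with blocks $\Phi(t,r)$ for $t\ge r$. Each finite section of $\mathcal G$ is a translate of a section of the map $\Delta\mapsto\eta$, so $\|\mathcal G\|\le\gamma$. Fix $t$ and a unit vector $e$, and put $h_k:=\Phi(t,t-k)^\T e$ for $k\ge0$. Since $e^\T\eta_t=\sum_{k<t}h_k^\T\Delta_{t-1-k}$, it suffices to bound $\sum_k|h_k|$.

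The blocks of $\mathcal G^2$ are $(t-r+1)\Phi(t,r)$. Taking one row of $\mathcal G$ and one of $\mathcal G^2$ gives
\begin{equation}\label{eq:mom02}
\sum_k|h_k|^2\le\gamma^2,\qquad\sum_k(k+1)^2|h_k|^2\le\gamma^4 .
\end{equation}

Next, following \cite{boyd}, we use a Hankel matrix. Let $\mathcal H$ have the entries $e^\T\Phi(t+iT,t-k)=h_{iT+k}^\T$ for $i,k\ge0$. It is a compression of $\mathcal G$, and it factors through the state at time $t$. So it has norm at most $\gamma$ and rank at most $n$. Its squared Frobenius norm, $\sum_k(\lfloor k/T\rfloor+1)|h_k|^2$, is therefore at most $n\gamma^2$. With $D:=nT$, we get
\begin{equation}\label{eq:mom1}
\sum_k(k+1)|h_k|^2\le D\gamma^2 .
\end{equation}
Apply the Cauchy--Schwarz inequality with weights $1+(k+1)/D+(k+1)^2/\gamma^2$. By \eqref{eq:mom02} and \eqref{eq:mom1},
\[
\Big(\sum_k|h_k|\Big)^2\le3\gamma^2\int_0^\infty\frac{dx}{1+x/D+x^2/\gamma^2}
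\le3\gamma^2\min\Big\{\frac{\pi\gamma}2,\ D+D\log\Big(1+\frac{\gamma^2}{D^2}\Big)\Big\}.
\]
The second entry of the minimum comes from splitting the integral at $x=\gamma^2/D$. This accounts for the last two terms of $\Psi$.

For the first term, stack $h_{iT},\dots,h_{iT+T-1}$ into a vector $g_i$. Grouping the columns accordingly, the $(i,l)$ block of $\mathcal H$ is $g_{i+l}^\T$. The blocks $(i,i)$ occupy distinct rows and disjoint columns, so $\sum_i|g_{2i}|$ is at most the nuclear norm of $\mathcal H$, which is at most $n\gamma$. The blocks $(i,i+1)$ give the same bound for $\sum_i|g_{2i+1}|$. Hence $\sum_k|h_k|\le\sqrt T\sum_i|g_i|\le2n\sqrt T\gamma$.

In the lower bounds below, unused coordinates are given zero dynamics, which has gain $1\le\gamma$.

\emph{2) Lower bound when $n\le2$ or $\gamma<16T$.} Here $\Psi\le16\min\{\gamma,T\}$. If $\gamma<4$, the loop $A_t=0$ suffices. Otherwise, put $\tau:=\gamma/2$, $\varrho:=1-1/\tau$ and $\omega:=\sqrt{\min\{\tau,T\}}$. Let $\omega_t:=\omega$ if $T$ divides $t$, and $\omega_t:=1$ otherwise. Take the scalar loop $A_t=\varrho\,\omega_{t+1}/\omega_t$.

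The variable $\xi_t:=\eta_t/\omega_t$ obeys $\xi_{t+1}=\varrho\xi_t+\Delta_t/\omega_{t+1}$. Thus $\|\xi\|\le\tau\|\Delta\|$ and $\xi_t^2\le\tau\sum_{r<t}\varrho^{t-1-r}\Delta_r^2$. Since $\sum_{l\ge0}\varrho^{lT}\le1+\tau/T$,
\[
\|\eta\|^2\le\|\xi\|^2+\omega^2\sum_l\xi_{lT}^2\le\big(\tau^2+\omega^2\tau(1+\tau/T)\big)\|\Delta\|^2\le3\tau^2\|\Delta\|^2 .
\]
So the gain is at most $\gamma$.

Now take $\Delta_t\equiv1$. If $T=1$, then $\eta_t\to\tau$. If $T\ge2$, then $\lim_l\eta_{lT}\ge\omega\sum_{T\nmid k}\varrho^k\ge\omega(\tau-1)/2$, because each omitted term with $k\ge1$ is smaller than the preceding one. In both cases, the peak gain is $\gtrsim\gamma\sqrt{\min\{\gamma,T\}}$.

\emph{3) Lower bound when $n\ge3$ and $\gamma\ge16T$.} Put $L:=\gamma/(4T)\ge4$, and define the positive integers
\[
\nu:=\min\{n-2,\lfloor L/4\rfloor\},\qquad J:=\min\Big\{\nu,\Big\lfloor\log_2\frac L{2\nu}\Big\rfloor\Big\},\qquad m:=\lfloor\nu/J\rfloor .
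\]
List the zeros of the filter in Lem.~\ref{lem:allpass}, with multiplicity, as $\hat a_1,\dots,\hat a_{mJ}$. Put $c_i:=\sqrt{1-\hat a_i^2}$ and $\tau_i:=(1+\hat a_i)/(1-\hat a_i)$. Then $\sum_i\tau_i<m2^{J+1}\le L$. Writing $x^+$ for the next value of $x$, consider the cascade
\[
x_0^+=w_0,\quad v_0=\sqrt L\,x_0,\qquad
x_i^+=\hat a_ix_i+c_iv_{i-1}+w_i,\quad v_i=c_ix_i-\hat a_iv_{i-1}\quad(1\le i\le mJ).
\]
We abbreviate it as $x^+=\mathsf Ax+w$ and $v_{mJ}=\mathsf c^\T x$.

With $z$ the unit delay, the transfer function from $v_{i-1}$ to $v_i$ is $(z-\hat a_i)/(1-\hat a_iz)$, which has gain $1$. The gains from $v_{i-1}$ to $x_i$ and from $w_i$ to $v_i$ equal $\sqrt{\tau_i}$. The gain from $w_i$ to $x_i$ is at most $\tau_i$. Let
\[
\Sigma:=\sqrt L\,\|w_0\|+\sum_{i\ge1}\sqrt{\tau_i}\,\|w_i\|\le\sqrt{2L}\,\|w\| .
\]
Induction along the cascade gives $\|v_i\|\le\Sigma$ and $\|x_i\|\le\sqrt{\tau_i}\,\Sigma$ for $i\ge1$. Also $\|x_0\|\le\sqrt L\,\Sigma$. Hence
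\begin{equation}\label{eq:cascade}
\|x\|\le2L\|w\|,\qquad\|\mathsf c^\T x\|\le\sqrt{2L}\,\|w\| .
\end{equation}

Define a $T$-periodic loop with state $\eta=(X,Y)\in\R^{mJ+1}\times\R$, of order $mJ+2\le n$, by
\[
A_t(X,Y):=\begin{cases}(\mathsf AX,\ \sqrt{LT}\,\mathsf c^\T X),&T\mid t,\\(X,\ 0),&\text{otherwise.}\end{cases}
\]
The samples $X_{lT}$ follow the cascade with input $w(l)=\sum_{t=lT}^{lT+T-1}\Delta_t^X$, where $\Delta^X$ is the $X$-part of $\Delta$. We have $\|w\|\le\sqrt T\|\Delta\|$. For $lT<t\le(l+1)T$, we also have $X_t=X_{(l+1)T}-\sum_{r=t}^{(l+1)T-1}\Delta_r^X$. So \eqref{eq:cascade} gives
\[
\|X\|\le(2LT+T)\|\Delta\|,\qquad\|Y\|\le(\sqrt2\,LT+1)\|\Delta\| .
\]
Since $L\ge4$, the $L_2$ gain is at most $4LT=\gamma$.

Now disturb only the coordinate $x_0$, with a constant sign on each period. This produces any sequence $v_0(l)=\pm\sqrt L\,T$, $l\ge1$. Matching the signs to those of the coefficients $\beta_k$ and using Lem.~\ref{lem:allpass}, the supremum of $|Y_t|$ is at least
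\[
\sqrt{LT}\cdot\sqrt L\,T\sum_k|\beta_k|\gtrsim\gamma\sqrt{TmJ^2}\gtrsim\gamma\sqrt{T\nu J},
\]
where we used $mJ\ge\nu/2$. It remains to check that $T\nu J\gtrsim\Psi$. If $\nu=\lfloor L/4\rfloor$, then $T\nu J\gtrsim\gamma$. Otherwise $\nu=n-2\ge n/3$ and $L/(2\nu)\ge\max\{2,\gamma/(8nT)\}$. Then $\nu J\gtrsim\min\{n^2,n\log(2+\gamma/(nT))\}$, as required.
\end{proof}

\begin{remark}
For LTI loops, the worst-case radius has three regimes:
\[
\mathcal R(n,1,\gamma)\asymp\begin{cases}n\gamma,&n\le\log\gamma,\\ \gamma\sqrt{n\log(2+\gamma/n)},&\log\gamma\le n\le\gamma,\\ \gamma^{3/2},&n\ge\gamma.\end{cases}
\]
For a general period, the order $\gamma^{3/2}$ of Cor.~\ref{cor:asym} is reached exactly when $nT$ is at least of order $\gamma$.
\end{remark}

%-------------------------------------------------------------
\section{Polynomial Funnels of Bounded Degree}\label{sec:degree}

By Thm.~\ref{th:periodic}, an LTI loop of fixed order has a funnel of radius $O(\gamma)$. We now ask whether a funnel with a simple description can achieve this. A funnel has \emph{degree $2d$} if $\mathcal F_t=\{W_t\le1\}$, where each $W_t$ is a positive definite homogeneous polynomial of degree $2d$. The ellipsoids \eqref{eq:song} have degree $2$.

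\subsection{Separation of Time Scales}

Let the loop $\eta_{t+1}=A\eta_t+\Delta_t$ have $L_2$ gain at most $\gamma$. Then $A$ is Schur stable, and $\|(z\I-A)^{-1}\|\le\gamma$ for $|z|=1$. With $\delta(z):=1-|z|$, every eigenvalue $\lambda$ thus has $\delta(\lambda)\ge1/\gamma$.

Sort the eigenvalues, with algebraic multiplicity, by $\delta$. Cut the list wherever two consecutive values have ratio greater than $2$. This gives at most $n$ clusters, each closed under conjugation. For a cluster $\mathcal C$, let $\Pi_{\mathcal C}$ be its real spectral projection, let $\delta_{\mathcal C}$ be its smallest value of $\delta$, and put $\varrho_{\mathcal C}:=1-\delta_{\mathcal C}/2$. The next proof uses the familiar device of cancelling the poles of a resolvent by a Blaschke product; compare \cite{davies}.

\begin{lemma}\label{lem:cluster}
For every cluster $\mathcal C$ and every $k\ge0$, we have $\|A^k\Pi_{\mathcal C}\|\le C_n\gamma\,(1-\varrho_{\mathcal C})\,\varrho_{\mathcal C}^k$.
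\end{lemma}

\begin{proof}
Let $b_\lambda(z):=(z-\lambda)/(1-\bar\lambda z)$. If $|z|<1$ and the numbers $\delta(z)$ and $\delta(\lambda)$ differ by a factor of at least $2$, then
\begin{equation}\label{eq:sep}
|b_\lambda(z)|\ge\frac{\big||z|-|\lambda|\big|}{1-|z||\lambda|}\ge\frac{|\delta(z)-\delta(\lambda)|}{\delta(z)+\delta(\lambda)}\ge\frac13 .
\end{equation}
Let $B_1$ and $B_2$ be the products of $b_\lambda$ over the eigenvalues inside and outside $\mathcal C$, respectively. The function $B_1(z)B_2(z)(z\I-A)^{-1}$ is analytic on the closed unit disc. By the maximum principle, its norm there is at most $\gamma$. By \eqref{eq:sep}, $|B_2(\lambda)|\ge3^{-n}$ for $\lambda\in\mathcal C$, and
\begin{equation}\label{eq:circle}
\|B_2(z)(z\I-A)^{-1}\|\le3^n\gamma\quad\text{for }|z|=\varrho_{\mathcal C}.
\end{equation}

Put $k_\lambda(z):=(1-|\lambda|^2)/(1-\bar\lambda z)$. Then $k_\lambda(\lambda)=1$, and $|k_\lambda|\le2$ on the disc. Define
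\[
f(z):=1-\prod_{\lambda\in\mathcal C}\Big(1-k_\lambda(z)^2\,\frac{B_2(z)}{B_2(\lambda)}\Big).
\]
The function $f$ is divisible by $B_2$, and $1-f$ vanishes on $\mathcal C$ with the required multiplicities. Hence $f(A)=\Pi_{\mathcal C}$. The poles of $f(z)(z\I-A)^{-1}$ in the disc all belong to $\mathcal C$, so they lie in $|z|<\varrho_{\mathcal C}$. Therefore
\[
A^k\Pi_{\mathcal C}=\frac1{2\pi\ii}\oint_{|z|=\varrho_{\mathcal C}}z^kf(z)(z\I-A)^{-1}dz .
\]
Expanding the product gives $|f|\le C_n|B_2|\sum_{\lambda\in\mathcal C}|k_\lambda|^2$. By Parseval's identity, the mean of $|k_\lambda|^2$ over the contour is at most $1-|\lambda|^2\le2^{n+1}\delta_{\mathcal C}$. Combining these bounds with \eqref{eq:circle} proves the claim.
\end{proof}

\subsection{The Optimal Exponent for Each Degree}

\begin{theorem}\label{th:degree}
Let $n\ge3$ and $d\ge1$ be integers, and let $\gamma\ge3$.
\begin{enumerate}
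\item Every LTI loop of order $n$ with $L_2$ gain at most $\gamma$ has a funnel of degree $2d$ and radius at most $C_n\gamma^{1+1/(2d)}$. The polynomial can be chosen time-invariant and a sum of squares.
\item For some LTI loop of order $n$ with $L_2$ gain at most $\gamma$, every funnel of degree $2d$, time-varying or not, has radius at least $(\gamma-1)^{1+1/(2d)}/100$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{1)} For each cluster, write $\varrho=\varrho_{\mathcal C}$ and define
\[
Q_{\mathcal C}(\eta):=\min\Big\{(1-\varrho)\sum_{k\ge0}\varrho^k|w_k|^2:\ \sum_{k\ge0}A^k\Pi_{\mathcal C}w_k=\Pi_{\mathcal C}\eta\Big\}.
\]
The constraint is feasible. By Lem.~\ref{lem:cluster}, its left side is a bounded linear map in the weighted norm. So $Q_{\mathcal C}$ is a positive semidefinite quadratic form. The same lemma and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:proj}
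|\Pi_{\mathcal C}\eta|\le C_n\gamma\sqrt{Q_{\mathcal C}(\eta)} .
\end{equation}
Placing $\Delta$ in front of a minimizer $(w_k)$ shows that $Q_{\mathcal C}(A\eta+\Delta)\le\varrho Q_{\mathcal C}(\eta)+(1-\varrho)|\Delta|^2$. For $|\Delta|\le1$, convexity then gives
\[
Q_{\mathcal C}(A\eta+\Delta)^d\le\varrho\,Q_{\mathcal C}(\eta)^d+1-\varrho .
\]

Let $W:=\sum_{\mathcal C}Q_{\mathcal C}^d/(1-\varrho_{\mathcal C})$. This is a homogeneous sum of squares of degree $2d$, and it is positive definite by \eqref{eq:proj}. Since $2\le(1-\varrho_{\mathcal C})^{-1}\le2\gamma$,
\[
W(A\eta+\Delta)\le W(\eta)-\sum_{\mathcal C}Q_{\mathcal C}(\eta)^d+n\le\Big(1-\frac1{2\gamma}\Big)W(\eta)+n .
\]
Hence $\{W\le2n\gamma\}$ is invariant. On this set, $Q_{\mathcal C}^d\le n\gamma$. Summing \eqref{eq:proj} over the clusters gives $|\eta|\le C_n\gamma^{1+1/(2d)}$.

\emph{2)} Put $\tau:=\gamma-1\ge2$ and $\varrho:=1-1/\tau$, and take
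\begin{equation}\label{eq:example}
A=\begin{bmatrix}0&\tau&0\\0&0&0\\0&0&\varrho\end{bmatrix},
\end{equation}
padded with zeros if $n>3$. Its two diagonal blocks have gains at most $1+\tau$ and $\tau$.

Consider a funnel $\{W_t\le1\}$ of degree $2d$ and finite radius. The numbers $h_t:=\max_{\eta\in\mathcal F_t}e_3^\T\eta$ are positive and bounded, so $h_{t+2}\le h_t/\varrho$ for some $t$. Start at a maximizer at time $t$, and apply $\Delta_t=(u/\tau)e_2$ and $\Delta_{t+1}=0$. This shows that
\begin{equation}\label{eq:segment}
ue_1+\varrho^2h_te_3\in\mathcal F_{t+2}\quad\text{for }|u|\le\tau .
\end{equation}
In particular, the radius is at least $\tau$, and $\vartheta:=\varrho^2h_t/h_{t+2}$ lies in $[\varrho^3,1]$.

Let $f(u):=W_{t+2}(ue_1+h_{t+2}e_3)-1$, a polynomial of degree at most $2d$. We have $f\ge0$, since otherwise a dilation would give a point of $\mathcal F_{t+2}$ whose third coordinate exceeds $h_{t+2}$. For $|u|\le\tau$, the point $\vartheta(ue_1+h_{t+2}e_3)$ is in $\mathcal F_{t+2}$ by \eqref{eq:segment}. By homogeneity,
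\begin{equation}\label{eq:eps}
0\le f(u)\le\varepsilon:=\varrho^{-6d}-1\le\frac{6d\,2^{6d}}\tau\le\frac{32^{2d}}\tau\quad\text{for }|u|\le\tau .
\end{equation}

Put $u_*:=\tau^{1+1/(2d)}/64$. If $u_*\le\tau$, the radius is at least $u_*$. Otherwise, Chebyshev's growth bound gives $f(u_*)\le1$. Then $2^{-1/(2d)}(u_*e_1+h_{t+2}e_3)\in\mathcal F_{t+2}$. In both cases, the radius is at least $u_*/\sqrt2\ge\tau^{1+1/(2d)}/100$.
\end{proof}

\begin{remark}
For fixed $n\ge3$, a degree of order $\log\gamma$ is necessary and sufficient for homogeneous polynomial funnels to guarantee radius $O(\gamma)$ on all such loops. The case $d=1$ shows that no synthesis of centered ellipsoidal funnels can improve the exponent $3/2$, even for LTI loops with three states.
\end{remark}

%-------------------------------------------------------------
\section{Numerical Example}\label{sec:example}

We evaluate the bounds for the loop \eqref{eq:example} with $n=3$, $\alpha=1$ and $\gamma=10^4$. All values follow from explicit formulas.

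Setting $\eta=e_2$, $p=0$ and $\Delta=0$ in \eqref{eq:dmi} gives $\tau^2V_{t+1}(e_1)\le V_t(e_2)\le\Lambda$. So for every solution of the DMI, the funnel \eqref{eq:song} contains the point $\gamma\tau e_1$. For the same solution, Thm.~\ref{th:upper} and Cor.~\ref{cor:asym} give radius at most $1+c_*\gamma^{3/2}$.

For ellipsoids, we repeat the last step of the proof of Thm.~\ref{th:degree} with the exact $\varepsilon$ from \eqref{eq:eps} and $u_*=\tau/(2\sqrt\varepsilon)$. This gives radius at least $\tau/\sqrt{8\varepsilon}$. Finally, the three coordinates of a reachable state are bounded by $\tau+1$, $1$ and $\tau$, so the peak gain is at most $\sqrt2\,\gamma$.

\begin{center}
\begin{tabular}{l|c|c}
Funnel & Growth in $\gamma$ & Radius at $\gamma=10^4$\\\hline
Funnel \eqref{eq:song} of \cite{song}, any DMI solution & $\Omega(\gamma^2)$ & $\ge9.99\times10^7$\\
Thm.~\ref{th:upper}, any DMI solution & $O(\gamma^{3/2})$ & $\le1.14\times10^6$\\
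Any funnel of degree $2$ & $\Omega(\gamma^{3/2})$ & $\ge1.4\times10^5$\\
Reachable sets & $O(\gamma)$ & $\le1.42\times10^4$
\end{tabular}
\end{center}

With the controller and the certificate unchanged, Thm.~\ref{th:upper} reduces the radius by a factor of more than $87$.

%-------------------------------------------------------------
\section{Conclusion}\label{sec:conclusion}

We found the exact worst-case level and radius that follow from the $L_2$ certificate of \cite{song}. With decay factor one, the radius $\gamma^2$ improves to order $\gamma^{3/2}$ when the feedthrough bound is below one. Otherwise it improves asymptotically only by a factor of two. For linear periodic loops, we determined the dependence on the order and the period up to absolute constants. For LTI loops of fixed order at least three, we determined the optimal exponent for homogeneous polynomial funnels of each degree.

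Like the funnel theorem of \cite{song}, these results concern the certified closed loop, and they do not bound the error of the learned model. The sharp constants in Thm.~\ref{th:periodic}, the best dependence on $n$ in Thm.~\ref{th:degree}, and the case of non-homogeneous polynomials are left for future work.

\end{document}
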